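\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathrm{i}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}
\title{An arithmetic characterization of Crawford numbers}
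\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every nonnegative real algebraic number of degree $d$ is the Crawford number of a Gaussian integer matrix of order at most $64d$. We also characterize the Crawford numbers of Gaussian integer and Gaussian rational matrices that are attained at an extreme point of the numerical range. For example, $\sqrt[3]{2}$ can be attained in this way, while $\sqrt3$ and $1+\sqrt2$ cannot.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A matrix $C\in\C^{n\times n}$ has \emph{numerical range} and \emph{Crawford number}
\[
\W(C)=\{\x^*C\x \ \text{ s.t. } \ \x\in\C^n,\ \|\x\|=1\},\qquad
\chi(C)=\min\{|z| \ \text{ s.t. } \ z\in\W(C)\}.
\]
Since $\W(C)$ is compact and convex, the minimum is attained at exactly one point, which we denote by $z(C)$. When $\chi(C)>0$ there are two possibilities: $z(C)$ is an extreme point of $\W(C)$, or it lies in the relative interior of a line segment in the boundary of $\W(C)$.

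The Crawford number controls the sensitivity of definite generalized eigenvalue problems \cite{Ste79}, and fast numerical methods for it are given in \cite{KLV18}. Friedland and Vinzant \cite{FV24} expressed $\chi(C)$ as the value of a semidefinite program (SDP). They deduced that it can be approximated in polynomial time when the entries of $C$ lie in $\Q[\bi]$ or, after clearing denominators, in $\Z[\bi]$. For such matrices $z(C)$ and $\chi(C)$ are algebraic, by the Tarski--Seidenberg theorem.

We ask which algebraic numbers occur. If $C\in\Z[\bi]^{n\times n}$ is real or Hermitian and $\chi(C)>0$, then $z(C)$ is real and $2z(C)$ is an eigenvalue of $C+C^*$. Hence $2\chi(C)$ is a totally real algebraic integer. For general Gaussian integer matrices neither restriction survives.

\begin{theorem}\label{thm:all}
Let $\alpha\ge0$ be a real algebraic number of degree $d$. Then $\alpha=\chi(C)$ for some $C\in\Z[\bi]^{n\times n}$ with $n\le 64d$.
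\end{theorem}

The bound does not involve the height of $\alpha$. For instance, matrices of order at most $64$ give all nonnegative rational numbers. The matrices that we construct for Theorem~\ref{thm:all} attain $\chi(C)$ inside a boundary segment. Our second result says exactly when this can be avoided.

\begin{theorem}\label{thm:ext}
Let $\alpha>0$ be a real algebraic number, $\gamma=\alpha^2$ and $K=\Q(\gamma)$. Consider the conditions
\begin{enumerate}
\item[(a)] $\gamma$ is the smallest real root of its minimal polynomial over $\Q$;
\item[(b)] $\gamma$ is a sum of two squares in $K$;
\item[(c)] $4\gamma$ is integral at every prime of $K$ that does not split in $K(\bi)$.
\end{enumerate}
There is a matrix $C$ over $\Q[\bi]$ such that $\chi(C)=\alpha$ and $z(C)$ is an extreme point of $\W(C)$ if and only if \textup{(a)} and \textup{(b)} hold. There is such a matrix over $\Z[\bi]$ if and only if \textup{(a)}, \textup{(b)} and \textup{(c)} hold.

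In both cases $C$ can be chosen of order at most $16[K:\Q]$, and so that the smallest eigenvalue of $\bar zC+zC^*$ is simple, where $z=z(C)$.
\end{theorem}

Thus $\sqrt[3]2$, $\sqrt2-1$ and $1/5$ are attained at extreme points by Gaussian integer matrices. The number $1/3$ is so attained over $\Q[\bi]$ but not over $\Z[\bi]$. If a matrix over $\Q[\bi]$, of any order, has Crawford number $\sqrt3$ or $1+\sqrt2$, then the boundary of its numerical range contains a segment, and the SDP of \cite{FV24} has infinitely many optimal solutions.

The closest earlier results concern the eigenvalues of a single symmetric matrix. Krakowski \cite{Kra58} showed that every totally real algebraic number is an eigenvalue of a rational symmetric matrix. Estes \cite{Est92} proved the corresponding statement over $\Z$, Salez \cite{Sal15} showed that adjacency matrices of trees suffice, and Kummer \cite{Kum16} obtained integer matrices of order linear in the degree. Theorems~\ref{thm:all} and \ref{thm:ext} are counterparts of these results for an eigenvalue that is optimized over a pencil. Related questions have been studied for the shapes of numerical ranges over $\C$ \cite{HS12}, for the algebraic degree of a generic SDP \cite{NRS10}, and for the values of rational absorbing games \cite{AC26}. We know of no earlier description of the Crawford numbers of rational or integer matrices.

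Section~\ref{sec:nec} contains the necessity part of Theorem~\ref{thm:ext}. The matrices are constructed in Section~\ref{sec:con}.

\subsection{Notation}
We write $C=A+\bi B$ with $A,B$ Hermitian, and identify $\C$ with $\R^2$. For a Hermitian matrix $M$, the relations $M\succeq0$ and $M\succ0$ mean that $M$ is positive semidefinite and positive definite. By convexity, a point $z\ne0$ of $\W(C)$ equals $z(C)$ if and only if
\begin{equation}\label{eq:half}
\Re(\bar zc)\ge|z|^2\quad\text{for all } c\in\W(C).
\end{equation}

The ring of integers of a number field $E$ is $\cO_E$. A prime $\fp$ of a number field $F\subset\R$ splits in $F(\bi)$ exactly when $-1$ is a square in the completion $F_\fp$. For a rational prime $\ell$ we put $\Z_\ell[\bi]=\Z[\bi]\otimes\Z_\ell$, with conjugation $\bi\mapsto-\bi$.

The symbol $\epsilon$ denotes a formal element with $\epsilon^2=0$ and $\bar\epsilon=\epsilon$. A matrix $M_0+\epsilon M_1$ is invertible if and only if $M_0$ is.

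A subset of $\R^k$ \emph{positively spans} $\R^k$ if every vector is a nonnegative combination of its elements. Equivalently, no nonzero linear functional is nonnegative on it. By a theorem of Steinitz, such a set has a positively spanning subset with at most $2k$ elements (see \cite{Dav54}). A finite positively spanning family remains positively spanning after a small perturbation.

\section{Arithmetic restrictions on $\chi(C)$}\label{sec:nec}

\subsection{Proof of necessity in Theorem 2}
The next lemma uses Galois conjugation to produce further points of $\W(C)$.

\begin{lemma}\label{lem:conj}
Let $C\in\Q[\bi]^{n\times n}$, and assume that $z=z(C)=a+\bi b$ is nonzero and is an extreme point of $\W(C)$. Put $\gamma=a^2+b^2$. Let $\sigma:\Q(a,b)\to\C$ be an embedding other than the inclusion. If $\sigma(\gamma)$ is real and positive, then $\sigma(\gamma)>\gamma$.
\end{lemma}

\begin{proof}
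Let $M=aA+bB-\gamma I_n$ and $M'=aB-bA$. For every unit vector $\x$,
\[
\bar z\,\x^*C\x=\gamma+\x^*M\x+\bi\,\x^*M'\x .
\]
By \eqref{eq:half} we have $M\succeq0$. A unit vector $\x$ with $\x^*C\x=z$ therefore lies in $V=\ker M$ and satisfies $\x^*M'\x=0$. If the Hermitian form of $M'$ took both signs on $V$, then $z$ would lie strictly between two points of $\W(C)$. So this form is semidefinite on $V$. It follows that $M'\x$ is orthogonal to $V$, that is, $M'\x$ lies in the range of $M$. Thus the linear system
\begin{equation}\label{eq:sys}
M\x=0,\qquad M'\x=M\y
\end{equation}
has a solution with $\x\ne0$. Its coefficients lie in $\Q(a,b,\bi)$, so it has such a solution over this field.

Extend $\sigma$ by $\sigma(\bi)=\bi$ and apply it to \eqref{eq:sys}. The matrices $A$ and $B$ are fixed. After scaling we obtain a unit vector $\x_\sigma$ and a vector $\y_\sigma$ with
\[
\sigma(M)\x_\sigma=0,\qquad \sigma(M')\x_\sigma=\sigma(M)\y_\sigma .
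\]
Let $\bp=(\x_\sigma^*A\x_\sigma,\x_\sigma^*B\x_\sigma)\in\W(C)$, and write $(\sigma(a),\sigma(b))=\bu+\bi\bv$ with $\bu,\bv\in\R^2$. The equations $\sigma(a)^2+\sigma(b)^2=\sigma(\gamma)$ and $\x_\sigma^*\sigma(M)\x_\sigma=0$ give
\[
\bu\cdot\bv=0,\qquad \|\bu\|^2-\|\bv\|^2=\sigma(\gamma),\qquad \bp\cdot\bu=\sigma(\gamma),\qquad \bp\cdot\bv=0.
\]
In particular $\bu\neq0$. If $\bv\ne0$, then $\bp$ is parallel to $\bu$, and
\[
\gamma\le\|\bp\|^2=\sigma(\gamma)^2/\|\bu\|^2<\sigma(\gamma).
\]
If $\bv=0$, then $\sigma(M)$ is Hermitian, so $\x_\sigma^*\sigma(M')\x_\sigma=0$. This again says that $\bp$ is parallel to $\bu$, and now $\bp=\bu\ne(a,b)$. The point of $\W(C)$ nearest to the origin is unique, so $\gamma<\|\bp\|^2=\sigma(\gamma)$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:ext}]
Let $C$ and $z=a+\bi b$ be as in Lemma~\ref{lem:conj}, with $|z|=\alpha$. By the lemma, the inclusion is the only embedding of $\Q(a,b)$ that fixes $\gamma$. Hence $\Q(a,b)=K$, which proves (b). By (b), all real conjugates of $\gamma$ are positive, and the lemma gives (a).

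Now let $C\in\Z[\bi]^{n\times n}$, and let $v$ be the valuation of $K(\bi)$ above a prime of $K$ that does not split. Then $v(z)=v(\bar z)$. The matrix $\bar zC+zC^*-2\gamma I_n$ is singular, so $2\bar z$ is an eigenvalue of $(\bar z/z)C+C^*$. The entries of the latter matrix are integral at $v$. Therefore $v(4\gamma)=2v(2\bar z)\ge0$, which is (c).
\end{proof}

If $z(C)\ne0$ is not extreme, then the form of $M'$ is indefinite on $V$ and vanishes on infinitely many complex lines in $V$. A unit vector $\x$ on each of these lines gives a different optimal matrix $X=\x\x^*$ in the SDP of \cite[Theorem 1]{FV24}. This justifies the remark after Theorem~\ref{thm:ext}.

\begin{example}[$n=3$]
Let
\[
C_1=\begin{bmatrix}2&0&0\\0&2+2\bi&2\\0&0&2+2\bi\end{bmatrix},\qquad
C_2=\begin{bmatrix}1&0&0\\0&1+3\bi&4+4\bi\\0&0&1+3\bi\end{bmatrix}.
\]
The set $\W(C_1)$ is the convex hull of the point $2$ and the disc with center $2+2\bi$ and radius $1$. After multiplication by $(\sqrt3-\bi)/2$, it lies in the half-plane $\Re c\ge\sqrt3$ and contains $\sqrt3-\bi$ and $\sqrt3+(\sqrt3-1)\bi$. Hence $\chi(C_1)=\sqrt3$.

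Similarly, $\W(C_2)$ is the convex hull of $1$ and the disc with center $1+3\bi$ and radius $2\sqrt2$. After multiplication by $(1-2\sqrt2\,\bi)/3$, it lies in $\Re c\ge\frac13$ and contains $\frac13-\frac{2\sqrt2}3\bi$ and $\frac13+(1-\frac{2\sqrt2}3)\bi$. Hence $\chi(C_2)=\frac13$.

Both values are attained inside a segment. This is forced, since $\sqrt3$ violates (b) and $\frac13$ violates (c).
\end{example}

\subsection{The degree of $\chi(C)$}
A standard count of critical points shows that the order in Theorem~\ref{thm:all} has to grow with $d$. We include the argument because $C$ need not be generic.

\begin{lemma}\label{lem:deg}
If $C\in\Q[\bi]^{n\times n}$, then $\gamma=\chi(C)^2$ has degree at most $n^2$ over $\Q$.
\end{lemma}

\begin{proof}
Assume $\gamma>0$. Let $f\in\Q[t,x,y]$ be the squarefree part of $\det(tI_n-xA-yB)$, and let $\partial=x\partial_y-y\partial_x$. The smallest eigenvalue $\lambda(\theta)$ of $A\cos\theta+B\sin\theta$ is continuous, and has its maximum $\chi(C)$ at $\theta_0=\arg z(C)$. The polynomial $f$ vanishes at $P=(\chi(C):\cos\theta_0:\sin\theta_0)$. So does $\partial f$, since otherwise the implicit function theorem would make $\lambda$ injective near $\theta_0$. Note that $\gamma$ is the value of $t^2/(x^2+y^2)$ at $P$.

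If $P$ lies on no common component of $f=0$ and $\partial f=0$, then it has at most $n^2$ conjugates by B\'ezout's theorem, and we are done. Otherwise $P$ is a zero of an absolutely irreducible factor $f_1$ of $f$ that divides $\partial f$, and hence divides $\partial f_1$. We may take $f_1$ monic in $t$. As $\partial f_1$ contains no pure power of $t$, we get $\partial f_1=0$. So $f_1$ is a polynomial in $t$ and $x^2+y^2$, and it must be $t^2-\gamma(x^2+y^2)$. All conjugates of $f_1$ divide $f$, so $\gamma$ has degree at most $n/2$.
\end{proof}

\section{Gaussian integer matrices with prescribed $\chi(C)$}\label{sec:con}

Throughout this section $F\subset\R$ is a number field of degree $m$, and
\[
E=F(\bi),\qquad R=F[\epsilon].
\]
Thus $R$ is a vector space of dimension $2m$ over $\Q$.

\subsection{Reduction to an equation in $R$}
Let $z\in E\setminus\{0\}$ and $\kappa\in F$. Put
\[
\gamma=|z|^2,\qquad \zeta=z(1+\bi\epsilon),\qquad T=2\gamma(1+\kappa\epsilon),
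\]
and note that $\zeta\bar\zeta=\gamma$. For a square matrix $C$ of any order define
\[
L(C)=\bar\zeta C+\zeta C^*,\qquad H(C)=L(C)-TI=H_0(C)+\epsilon H_1(C).
\]
For a scalar $c\in\C$ this reads
\begin{equation}\label{eq:Hc}
H(c)=2\big(\Re(\bar zc)-\gamma\big)+2\epsilon\big(\Im(\bar zc)-\gamma\kappa\big),
\end{equation}
which vanishes only for $c=z(1+\bi\kappa)$. For a unit vector $\x\in\C^n$ we have $\x^*H(C)\x=H(\x^*C\x)$.

We say that $C$ \emph{realizes} $(z,\kappa)$ if $H_0(C)\succeq0$ and the kernel of $H_0(C)$ is spanned by a unit vector $\x$ with $\x^*C\x=z(1+\bi\kappa)$. In this case $\W(C)$ lies in the half-plane $\Re(\bar zc)\ge\gamma$ and meets its boundary only at $z(1+\bi\kappa)$.

A \emph{branch} of order $k$ is a triple $(D,\bp,\bq)$ with $D\in\Z[\bi]^{k\times k}$, $\bp,\bq\in\Z[\bi]^k$ and $H_0(D)\succ0$. Its \emph{value} is
\begin{equation}\label{eq:val}
\bv^*H(D)^{-1}\bv\in R,\qquad\text{where } \bv=\bar\zeta\bp+\zeta\bq .
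\end{equation}
For example, if $c\in\Z[\bi]$ and $H_0(c)>0$, then $(c,1,0)$ is a branch with value $\gamma/H(c)$.

\begin{lemma}\label{lem:glue}
Let $g_1,\ldots,g_r$ be the values of branches of orders $k_1,\ldots,k_r$. Suppose that
\begin{equation}\label{eq:main}
T=L(c)-\sum_{j=1}^r e_jg_j
\end{equation}
for some $c\in\Z[\bi]$ and integers $e_j\ge0$. Then $(z,\kappa)$ is realized by a Gaussian integer matrix of order $1+2\sum_jk_j$.
\end{lemma}

\begin{proof}
Multiplying $\bp$ and $\bq$ by $w\in\Z[\bi]$ multiplies the value of a branch by $|w|^2$, and values add under direct sums. By Lagrange's four-square theorem, $e_j=|w_j|^2+|w_j'|^2$ with $w_j,w_j'\in\Z[\bi]$. Hence $\sum_je_jg_j$ is the value of a branch $(D,\bp,\bq)$ of order $2\sum_jk_j$. Let
\[
C=\begin{bmatrix}c&\bq^*\\ \bp&D\end{bmatrix},\qquad\text{so that}\qquad
H(C)=\begin{bmatrix}L(c)-T&\bv^*\\ \bv&H(D)\end{bmatrix}.
\]
By \eqref{eq:main}, the Schur complement of $H(D)$ in $H(C)$ is zero. Reducing modulo $\epsilon$ and using $H_0(D)\succ0$, we see that $H_0(C)$ is positive semidefinite with a one-dimensional kernel. Moreover, $H(C)$ annihilates the vector $\x_0+\epsilon\x_1$ with blocks $1$ and $-H(D)^{-1}\bv$. That is,
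\[
H_0(C)\x_0=0,\qquad H_1(C)\x_0+H_0(C)\x_1=0.
\]
These equations give $\x_0^*H(C)\x_0=0$. By \eqref{eq:Hc}, the unit vector $\x=\x_0/\|\x_0\|$ satisfies $\x^*C\x=z(1+\bi\kappa)$.
\end{proof}

The idea of attaching branches to a root, and of showing that the resulting semigroup of values is a group, is taken from Salez's proof \cite{Sal15}. Here the branches must also be definite, the term in $\epsilon$ prescribes a point of tangency, and $F$ may have nonreal embeddings. We solve \eqref{eq:main} in two stages. One large branch solves it modulo a given lattice. Branches of order one then supply all the elements of that lattice with coefficients of the correct sign.

\subsection{Solving the equation modulo a lattice}
By a \emph{lattice} in $R$ we mean a finitely generated subgroup that spans $R$ over $\Q$. The proof of the next lemma uses a linearization of a bivariate polynomial as in \cite{BDDHP17}, made Hermitian by the usual doubling (compare \cite{HMV06}).

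\begin{lemma}\label{lem:fin}
Assume that
\begin{equation}\label{eq:int}
2\gamma\in\bar z\,\cO_E+z\,\cO_E .
\end{equation}
Let $\Gamma\subset R$ be a lattice containing $L(\Z[\bi])$. Then there is a branch of order $4m-3$ whose value $g$ satisfies $T+eg\in\Gamma$ for some integer $e\ge0$.
\end{lemma}

\begin{proof}
We first solve the problem with the identity matrix in $H(D)$ replaced by an integral form $J$ that need not be definite.

Write $2\gamma=\mu_1\bar z+\mu_2z$ with $\mu_1,\mu_2\in\cO_E$, and let
\[
Q(X,Y)=\mathrm{N}_{E/\Q(\bi)}(1-\mu_1X-\mu_2Y)\in\Z[\bi][X,Y].
\]
This polynomial has degree at most $m$ and constant term $1$, and it vanishes at $\big(\frac{\bar z}{2\gamma},\frac{z}{2\gamma}\big)$. Put $\xi=\bar\zeta/T$ and $h=1-Q(\xi,\bar\xi)$. Then $1-h\in\epsilon E$. Hence $(1-h)(1-\bar h)=0$, that is,
\begin{equation}\label{eq:h}
h+\bar h(1-h)=1.
\end{equation}

Call the elements of $\Z[\bi]\xi+\Z[\bi]\bar\xi$ \emph{linear}. We can write $h=\sum_{j,l=0}^{m-1}\bar\xi^{\,l}\lambda_{lj}\xi^j$ with all $\lambda_{lj}$ linear. Starting from $u_0=1$ and $w_m=0$, the recursions
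\[
u_j=\xi u_{j-1}\quad(1\le j\le m-1),\qquad
w_l=\bar\xi w_{l+1}+\sum_{j=0}^{m-1}\lambda_{lj}u_j\quad(0\le l\le m-1)
\]
give $w_0=h$. Regard them as a triangular system in the $k=2m-2$ unknowns $u_1,\ldots,u_{m-1}$, $w_{m-1},\ldots,w_1$. We obtain
\[
h=\lambda+\br(I_k-N)^{-1}\bs,
\]
where the scalar $\lambda$, the row $\br$, the column $\bs$ and the strictly triangular matrix $N$ have linear entries. (If $m=1$, only $\lambda$ is present.) Consider the Hermitian matrix
\[
\Phi=\begin{bmatrix}
\lambda+\bar\lambda&-\bar\lambda&\br&\bs^*\\
-\lambda&1&-\br&0\\
\br^*&-\br^*&0&N^*-I_k\\
\bs&0&N-I_k&0
\end{bmatrix}.
\]
Its lower right block of order $2k+1$ is invertible, because $N-I_k$ is. The last three block rows of $\Phi$ annihilate the column with blocks
\[
1,\qquad h,\qquad (I_k-N)^{-1}\bs,\qquad (1-h)(I_k-N^*)^{-1}\br^*,
\]
and the first row sends this column to $h+\bar h(1-h)$. By \eqref{eq:h}, the Schur complement of the lower right block is $1$.

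Since $T\xi=\bar\zeta$ and $T\bar\xi=\zeta$, there are $c_0,D_0,\bp_0,\bq_0$ over $\Z[\bi]$ such that, with $\bv_0=\bar\zeta\bp_0+\zeta\bq_0$,
\[
-T\Phi=\begin{bmatrix}L(c_0)&\bv_0^*\\ \bv_0&L(D_0)-TJ\end{bmatrix},\qquad\text{where }
J=\diag\left(1,\begin{bmatrix}0&-I_k\\-I_k&0\end{bmatrix}\right).
\]
Therefore
\begin{equation}\label{eq:indef}
\bv_0^*\big(L(D_0)-TJ\big)^{-1}\bv_0=T+L(c_0).
\end{equation}

Next we claim that for each prime $\ell$ there is a square matrix $U_\ell$ over $\Z_\ell[\bi]$ with $U_\ell^*JU_\ell=I_{2k+1}$. The vectors $(1,1,0)$, $(1,0,1)$, $(1,1,1)$ form an orthogonal basis of $\Z^3$ for the form $x_1^2-2x_2x_3$, with values $1,1,-1$. Using this $k$ times shows that $J$ is congruent over $\Z$ to $\diag(I_{k+1},-I_k)$. Since $-1$ is a sum of four squares in $\Z_\ell$, there are $s_1,s_2\in\Z_\ell[\bi]$ with $s_1\bar s_1+s_2\bar s_2=-1$. The matrix $\left[\begin{smallmatrix}s_1&-\bar s_2\\ s_2&\bar s_1\end{smallmatrix}\right]$ gives a congruence from $-I_2$ to $I_2$. As $k$ is even, the claim follows.

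We have $H(U_\ell^*D_0U_\ell)=U_\ell^*(L(D_0)-TJ)U_\ell$. So the expression \eqref{eq:val}, with values in $R\otimes\Q_\ell$, is defined and continuous near the triple
\begin{equation}\label{eq:triple}
(U_\ell^*D_0U_\ell,\ U_\ell^*\bp_0,\ U_\ell^*\bq_0).
\end{equation}
By \eqref{eq:indef}, it equals $T+L(c_0)$ at this triple.

Choose an integer $t\ge2$ with $tT\in\Gamma$. By the Chinese remainder theorem, there is a triple $(D,\bp,\bq)$ over $\Z[\bi]$ that is congruent to \eqref{eq:triple} modulo a prescribed power of $t$, for every $\ell\mid t$. Add $c'I$ to $D$, where $c'\in\Z[\bi]$ is divisible by this power and $\Re(\bar zc')$ is large. Then $H_0(D)\succ0$, so we have a branch of order $2k+1=4m-3$. Let $g$ be its value.

The subgroup $\Gamma\otimes\Z_\ell$ is open in $R\otimes\Q_\ell$ and contains $L(c_0)$. If the power of $t$ is high enough, then $g-T\in\Gamma\otimes\Z_\ell$ for all $\ell\mid t$. This means that the order of $g-T$ in $R/\Gamma$ is prime to $t$. Let $e\ge0$ be a multiple of this order with $e\equiv-1\pmod t$. Then
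\[
T+eg=(e+1)T+e(g-T)\in\Gamma. \qedhere
\]
\end{proof}

Call $(z,\kappa)$ \emph{admissible} if \eqref{eq:int} holds and the elements
\begin{equation}\label{eq:gens}
L(c)\quad(c\in\Z[\bi])\qquad\text{and}\qquad \gamma/H(c)\quad(c\in\Z[\bi],\ H_0(c)>0)
\end{equation}
positively span the real vector space $\cR=R\otimes_\Q\R$.

\begin{lemma}\label{lem:real}
Every admissible pair is realized by a Gaussian integer matrix of order at most $16m$.
\end{lemma}

\begin{proof}
By Steinitz's theorem there are $r\le4m$ elements $g_j=\gamma/H(c_j)$ in \eqref{eq:gens} that, together with $L(\Z[\bi])$, positively span $\cR$. Let $\Gamma$ be the lattice generated by $L(1),L(\bi),g_1,\ldots,g_r$. Expressing $-\sum_jg_j$ as a nonnegative combination gives a real linear relation among these generators in which every $g_j$ has a positive coefficient. The space of relations is defined over $\Q$, so there is such a relation with integer coefficients. By subtracting multiples of it, we can write every element of $\Gamma$ as $L(c)-\sum_je_jg_j$ with $c\in\Z[\bi]$ and integers $e_j\ge0$.

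Apply this to the element $T+eg$ of Lemma~\ref{lem:fin}. We get $T=L(c)-\sum_je_jg_j-eg$. Lemma~\ref{lem:glue} now gives a matrix of order at most $1+2(4m+4m-3)\le16m$.
\end{proof}

\subsection{Choosing the supporting line}
Only $|z|$ is prescribed by the Crawford number, so we may choose the direction of $z$. We choose it so that all conjugates of the supporting line are nearly parallel. After a compression along their common direction, the lattice $\Z[\bi]$ becomes arbitrarily fine, and the spanning condition can be checked with real points in place of lattice points.

\begin{lemma}\label{lem:inf}
Let $\gamma\ne0$ be a sum of two squares in $F$. Assume that $\sigma(\gamma)\notin(0,\infty)$ for every nonreal embedding $\sigma$ of $F$, and that $4\gamma$ is integral at every prime of $F$ that does not split in $E$.
\begin{enumerate}
\item[(i)] There are $z\in E$ with $|z|^2=\gamma$ and $\kappa_-<0<\kappa_+$ in $F$ such that $(z,\kappa_-)$ and $(z,\kappa_+)$ are admissible.
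\item[(ii)] If $F=\Q(\gamma)$ and $\gamma$ is the smallest of its real conjugates, then there is $z\in E$ with $|z|^2=\gamma$ such that $(z,0)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cS$ consist of the real embeddings of $F$ and one embedding from each nonreal conjugate pair, and let $\iota\in\cS$ be the inclusion. Put $\F_\sigma=\R$ for real $\sigma$ and $\F_\sigma=\C$ otherwise. Then $\cR=\prod_{\sigma\in\cS}\F_\sigma[\epsilon]$. Choose $\alpha_\sigma\in\F_\sigma$ with $\alpha_\sigma^2=\sigma(\gamma)$, positive if $\sigma$ is real, and write $\alpha=\alpha_\iota$. By hypothesis, $\alpha_\sigma\notin\R$ if $\sigma$ is nonreal.

Fix distinct real numbers $\tau_\sigma>\max_{\sigma'}|\alpha_{\sigma'}|$. Define $\phi_\sigma,\nu_\sigma\in\F_\sigma$ and, for $\sigma\ne\iota$, points $P_\sigma\in\R^2$ as follows:
\[
\begin{array}{l|ccc}
&\phi_\sigma&\nu_\sigma&P_\sigma\\ \hline
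\sigma=\iota&0&0&\\
\sigma\text{ nonreal}&\alpha_\sigma-\tau_\sigma&0&(\tau_\sigma,1)\\
\sigma\ne\iota\text{ real, in case (i)}&\alpha_\sigma-\tau_\sigma&1&(\tau_\sigma,1)\\
\sigma\ne\iota\text{ real, in case (ii)}&0&0&(\alpha_\sigma,0)
\end{array}
\]
For $P=(\tau,\nu)\in\R^2$ put $f_\sigma(P)=\tau+\phi_\sigma\nu-\alpha_\sigma$. Each $P_\sigma$ lies in the half-plane $\Pi=\{\tau>\alpha\}$, and $f_{\sigma'}(P_\sigma)=0$ if and only if $\sigma'=\sigma$. In case (ii), the first assertion uses the minimality of $\gamma$ and the second uses $F=\Q(\gamma)$.

\smallskip
\emph{Step 1: the limiting configuration.} We claim that the vectors
\begin{align*}
L^0(P)&=\big(\tau+\phi_\sigma\nu+\epsilon\nu\big)_{\sigma\in\cS}, &&P\in\R^2,\\
G^0(P)&=\left(\frac1{f_\sigma(P)+\epsilon(\nu-\nu_\sigma)}\right)_{\sigma\in\cS}, &&P\in\Pi\text{ with all } f_\sigma(P)\ne0,
\end{align*}
positively span $\cR$. A linear functional on $\cR$ has the form
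\[
(u_\sigma+\epsilon u'_\sigma)_\sigma\mapsto\sum_{\sigma\in\cS}\Re(\rho_\sigma u_\sigma+\rho'_\sigma u'_\sigma),\qquad \rho_\sigma,\rho'_\sigma\in\F_\sigma .
\]
Suppose it is nonnegative on all these vectors. Then, wherever $G^0(P)$ is defined,
\[
\sum_{\sigma\in\cS}\Re\left(\frac{\rho_\sigma}{f_\sigma(P)}-\frac{\rho'_\sigma(\nu-\nu_\sigma)}{f_\sigma(P)^2}\right)\ge0 .
\]
Fix $\sigma\ne\iota$. The other summands are bounded near $P_\sigma$, so the summand indexed by $\sigma$ is bounded below near $P_\sigma$.

If $\sigma$ is real, then $f_\sigma$ and $\nu-\nu_\sigma$ are affine coordinates centered at $P_\sigma$. Multiplying both by a real number $s\ne0$ divides the summand by $s$. So the summand vanishes identically, and $\rho_\sigma=\rho'_\sigma=0$.

If $\sigma$ is nonreal, then $\phi_\sigma\notin\R$, so $f_\sigma:\R^2\to\C$ is an affine bijection. Also $\nu-\nu_\sigma=1$ at $P_\sigma$. If $\rho'_\sigma\ne0$, the summand tends to $-\infty$ as $f_\sigma\to0$ along a ray on which $\rho'_\sigma/f_\sigma^2>0$. Hence $\rho'_\sigma=0$. A ray on which $\rho_\sigma/f_\sigma<0$ then rules out $\rho_\sigma\ne0$.

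Only the terms indexed by $\iota$ remain. The vectors $L^0(P)$ give $\rho_\iota\tau+\rho'_\iota\nu\ge0$ on $\R^2$, so the functional is zero. This proves the claim. Fix a finite positively spanning family of vectors $L^0(P)$ and $G^0(P)$.

\smallskip
\emph{Step 2: passing to Gaussian integers.} Let $\Omega$ be the space of families $\omega=(a_\sigma,b_\sigma,\kappa_\sigma)_{\sigma\in\cS}$ with $a_\sigma,b_\sigma,\kappa_\sigma\in\F_\sigma$ and $a_\sigma^2+b_\sigma^2=\sigma(\gamma)$. For $c=x+\bi y$ define $L^\omega(c),G^\omega(c)\in\cR$ by
\[
L^\omega(c)_\sigma=2(a_\sigma x+b_\sigma y)+2\epsilon(a_\sigma y-b_\sigma x),\qquad
G^\omega(c)_\sigma=\frac{\sigma(\gamma)}{L^\omega(c)_\sigma-2\sigma(\gamma)(1+\kappa_\sigma\epsilon)},
\]
the latter only when all denominators are invertible and $a_\iota x+b_\iota y>\gamma$. Let $\Omega^+$ be the set of $\omega$ for which these vectors, with $c\in\Z[\bi]$, positively span $\cR$. Finitely many vectors suffice to span, so $\Omega^+$ is open in $\Omega$. If $\omega=(\sigma(a),\sigma(b),\sigma(\kappa))_\sigma$ with $a,b,\kappa\in F$, then by \eqref{eq:Hc} these vectors are the elements \eqref{eq:gens} for the pair $(a+\bi b,\kappa)$.

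Fix a real $\theta$ with $\tan\theta$ irrational. For $\delta>0$ define $\omega(\delta)\in\Omega$ by
\[
a_\sigma=\alpha_\sigma\cos(\theta+\delta\phi_\sigma),\qquad
b_\sigma=\alpha_\sigma\sin(\theta+\delta\phi_\sigma),\qquad
\kappa_\sigma=\frac{\nu_\sigma}{\delta\alpha_\sigma}.
\]
We show that $\omega(\delta)\in\Omega^+$ for small $\delta$. Let
\[
\pi_\delta(x+\bi y)=\big(x\cos\theta+y\sin\theta,\ \delta(y\cos\theta-x\sin\theta)\big)\in\R^2 .
\]
Since $\tan\theta$ is irrational, there are pairs of linearly independent vectors in $\Z^2$ on which the first coordinate is arbitrarily small. For small $\delta$ their images under $\pi_\delta$ are short. Hence for each $P\in\R^2$ there are $c_\delta\in\Z[\bi]$ with $\pi_\delta(c_\delta)\to P$ as $\delta\to0$.

Let $\Psi_\delta$ be the algebra automorphism of $\cR$ given by $\epsilon\mapsto\delta\epsilon$. If $\pi_\delta(c)=(\tau,\nu)$, then
\begin{align*}
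\Psi_\delta\big(L^{\omega(\delta)}(c)\big)_\sigma&=2\alpha_\sigma\Big(\tau\cos\delta\phi_\sigma+\nu\,\frac{\sin\delta\phi_\sigma}\delta+\epsilon\big(\nu\cos\delta\phi_\sigma-\delta\tau\sin\delta\phi_\sigma\big)\Big),\\
\Psi_\delta\big(2\sigma(\gamma)(1+\kappa_\sigma\epsilon)\big)&=2\alpha_\sigma(\alpha_\sigma+\epsilon\nu_\sigma),
\end{align*}
and $a_\iota x+b_\iota y-\gamma=\alpha(\tau-\alpha)$. So if $G^0(P)$ is defined, then so is $G^{\omega(\delta)}(c_\delta)$ for small $\delta$. As $\delta\to0$,
\[
\Psi_\delta\big(L^{\omega(\delta)}(c_\delta)\big)_\sigma\to2\alpha_\sigma L^0(P)_\sigma,\qquad
\Psi_\delta\big(G^{\omega(\delta)}(c_\delta)\big)_\sigma\to\tfrac12\alpha_\sigma G^0(P)_\sigma .
\]
Both $\Psi_\delta$ and multiplication by $(\alpha_\sigma)_\sigma$ are invertible linear maps of $\cR$. Applying these limits to the finite family from Step 1, we find that $\omega(\delta)\in\Omega^+$ for small $\delta$. Fix such a $\delta$.

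\smallskip
\emph{Step 3: passing to points over $F$.} The conic $a^2+b^2=\gamma$ has a point over $F$, so it is isomorphic to a Zariski open subset of the projective line over $F$. By the weak approximation theorem, its $F$-points are dense in the product of its local points over any finite set of places.

At the places in $\cS$ we approximate the points $(a_\sigma,b_\sigma)$ of $\omega(\delta)$. At each of the finitely many primes $\fp$ where $4\gamma$ is not integral, there is by hypothesis an element $j\in F_\fp$ with $j^2=-1$. There we approximate the point given by $a+jb=1$, $a-jb=\gamma$, closely enough that $a+jb$ remains a unit. Let $(a,b)\in F^2$ be the resulting point and $z=a+\bi b$.

At a prime of $E$ above one of these $\fp$, either $z$ or $\bar z$ is a unit. At any other prime of $E$, the product $(2z)(2\bar z)=4\gamma$ is integral. So at every prime of $E$ at least one of $2z$ and $2\bar z$ is integral. Since $2\gamma=(2z)\bar z=(2\bar z)z$, this proves \eqref{eq:int}.

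In case (ii) all the $\kappa_\sigma$ in $\omega(\delta)$ are zero. Since $\Omega^+$ is open, $(z,0)$ is admissible if the approximation is close enough. In case (i) we have $\kappa_\iota=0$, and $F$ is dense in $\prod_\sigma\F_\sigma$. So $(\kappa_\sigma)_\sigma$ can be approximated by a positive element $\kappa_+\in F$ and by a negative element $\kappa_-\in F$. For close enough approximations both $(z,\kappa_+)$ and $(z,\kappa_-)$ are admissible.
\end{proof}

\subsection{Proofs of Theorems 1 and 2}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $\alpha=0$ take $C=0$. Let $\alpha>0$, and choose an integer $t\ge1$ such that $t\alpha$ is an algebraic integer. Put
\[
F=\Q\big(\alpha,\sqrt{8t-1}\,\big),\qquad \gamma=\alpha^2,
\]
so that $m\le2d$. We check the hypotheses of Lemma~\ref{lem:inf}. The element $\gamma$ is a square in $F$. If $\sigma$ is a nonreal embedding of $F$, then $\sigma(\alpha)$ is nonreal, and so $\sigma(\gamma)\notin(0,\infty)$. A prime $\fp$ at which $4\gamma$ is not integral lies above a prime $\ell\mid t$. By Hensel's lemma $1-8t$ is a square in $\Q_\ell$. As $8t-1$ is a square in $F$, it follows that $-1$ is a square in $F_\fp$. Thus $\fp$ splits in $E$.

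By Lemmas~\ref{lem:inf}(i) and \ref{lem:real}, there are Gaussian integer matrices $C_\pm$ of order at most $32d$ that realize pairs $(z,\kappa_\pm)$ with $|z|=\alpha$ and $\kappa_-<0<\kappa_+$. Let $C=\diag(C_-,C_+)$. Then $\W(C)$ is the convex hull of $\W(C_-)\cup\W(C_+)$, so it satisfies \eqref{eq:half}. It contains the points $z(1+\bi\kappa_\pm)$, and therefore it contains $z$. Hence $\chi(C)=|z|=\alpha$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:ext}]
Assume (a), (b) and (c), and take $F=K$. For a nonreal embedding $\sigma$ of $K$ the number $\sigma(\gamma)$ is nonreal, so Lemma~\ref{lem:inf}(ii) applies. By Lemma~\ref{lem:real}, a Gaussian integer matrix $C$ of order at most $16[K:\Q]$ realizes a pair $(z,0)$ with $|z|=\alpha$. Then \eqref{eq:half} holds, and $z$ is the only point of $\W(C)$ on the supporting line $\Re(\bar zc)=\gamma$. So $z=z(C)$, and this point is extreme. The smallest eigenvalue $2\gamma$ of $\bar zC+zC^*$ is simple, because $\ker H_0(C)$ has dimension one.

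Now assume only (a) and (b). Choose an integer $t\ge1$ such that $t\alpha$ is an algebraic integer. Then $t\alpha$ satisfies all three conditions, with the same field $K$. If $C$ is the matrix just constructed for $t\alpha$, then $\frac1tC$ has the required properties for $\alpha$.
\end{proof}

We have not tried to optimize the constants $16$ and $64$, and the proofs give no explicit bound on the entries of $C$. Let $n(d)$ be the least integer such that every nonnegative real algebraic number of degree $d$ is the Crawford number of a Gaussian integer matrix of order at most $n(d)$. Lemma~\ref{lem:deg} and Theorem~\ref{thm:all} give $\sqrt{d/2}\le n(d)\le64d$. We do not know the true order of growth of $n(d)$.

\begin{thebibliography}{99}

\bibitem{AC26}
A.~Asadi and K.~Chatterjee, Values of absorbing recursive games express all real algebraic numbers, arXiv:2609.11583.

\bibitem{BDDHP17}
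A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.~E. Hochstenbach and B.~Plestenjak, Uniform determinantal representations, \emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 415--441.

\bibitem{Dav54}
C.~Davis, Theory of positive linear dependence, \emph{Amer. J. Math.} 76 (1954), 733--746.

\bibitem{Est92}
D.~R. Estes, Eigenvalues of symmetric integer matrices, \emph{J. Number Theory} 42 (1992), 292--296.

\bibitem{FV24}
S.~Friedland and C.~Vinzant, A semidefinite programming characterization of the Crawford number, arXiv:2403.08617.

\bibitem{HMV06}
J.~W. Helton, S.~A. McCullough and V.~Vinnikov, Noncommutative convexity arises from linear matrix inequalities, \emph{J. Funct. Anal.} 240 (2006), 105--191.

\bibitem{HS12}
J.~W. Helton and I.~M. Spitkovsky, The possible shapes of numerical ranges, \emph{Oper. Matrices} 6 (2012), 607--611.

\bibitem{Kra58}
F.~Krakowski, Eigenwerte und Minimalpolynome symmetrischer Matrizen in kommutativen K\"orpern, \emph{Comment. Math. Helv.} 32 (1958), 224--240.

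\bibitem{KLV18}
D.~Kressner, D.~Lu and B.~Vandereycken, Subspace acceleration for the Crawford number and related eigenvalue optimization problems, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 961--982.

\bibitem{Kum16}
M.~Kummer, Eigenvalues of symmetric matrices over integral domains, \emph{J. Algebra} 466 (2016), 195--203.

\bibitem{NRS10}
J.~Nie, K.~Ranestad and B.~Sturmfels, The algebraic degree of semidefinite programming, \emph{Math. Program.} 122 (2010), 379--405.

\bibitem{Sal15}
J.~Salez, Every totally real algebraic integer is a tree eigenvalue, \emph{J. Combin. Theory Ser. B} 111 (2015), 249--256.

\bibitem{Ste79}
G.~W. Stewart, Perturbation bounds for the definite generalized eigenvalue problem, \emph{Linear Algebra Appl.} 23 (1979), 69--85.

\end{thebibliography}

\end{document}
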